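\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\vspace{0.3cm}\noindent{\bf #1}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Species Abundance and Species Accumulation in a Changing Community: Inequality, Classification and Optimal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The species abundance distribution (SAD) determines the species accumulation curve (SAC) when every species appears at a constant rate. We find what replaces this correspondence when the rates follow reversible Markov dynamics, with colonization, extinction, arbitrary heterogeneity and no bound on the mixing time. First, the correspondence becomes an inequality. In expectation, the rarefaction curve lies above the SAC, the Good--Toulmin extrapolation lies below it, and the Good--Turing estimator understates the discovery rate. Equality at a single point forces all rates to be constant. Second, we classify the time-invariant SADs together with their SACs. A limiting SAD $p$ is compatible with a limiting log-log slope $z\le1$ of the SAC if and only if $p$ is a mixture of geometric distributions and $z$ is at least an explicit index $w(p)$. Third, we obtain the minimax mean squared error for the discovery rate, with exact constants. When at most $n$ species are expected in the survey, it is $n^2/4$ from the frequency counts, asymptotically $n(\log n)^2/(2\pi^2)$ from any finite number of leading appearance times per species, and asymptotically $(1.295\ldots)\,n\log\log n$ from all appearance times. An explicit estimator based on the long gaps between appearances attains the last bound.
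\end{abstract}

\noindent{\bf MSC:} Primary 62P10; secondary 92D40, 60J27, 62C20.

\noindent{\bf Keywords:} Bernstein function, Good--Turing estimator, Rarefaction curve, Reversible Markov process, Species-time relationship, Turnover.

\section{Introduction}

Counting the classes in a population takes time, and the population seldom stays the same while it is counted. Birds colonize a site and abandon it, microbial strains bloom and decline, and topics come and go in a stream of text. We use the language of ecology, where this effect has been discussed at least since Preston \cite{preston}.

Suppose that a survey runs from time $0$ to time $t_0$. Let $N_k(t)$ be the number of species seen exactly $k$ times by time $t$. The vector $(N_1(t),N_2(t),\ldots)$ is the {\em frequency of frequencies} (FoF), and its sum $N_+(t)$ is the {\em species accumulation curve} (SAC). Write $\psi(t)=E(N_+(t))$ for the expected SAC (ESAC), and call $\psi'(t)$ the {\em discovery rate}. The {\em species abundance distribution} (SAD) is the vector $p(t)$ with entries $p_k(t)=E(N_k(t))/\psi(t)$. Its probability generating function is denoted by $h_t$.

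Li and Li \cite{lili} studied these objects under the mixed Poisson partition process (MPPP), in which each species appears as a homogeneous Poisson process. Its ESAC is a Bernstein function,
\begin{equation}
\psi(t)=\int_{[0,\infty)}\frac{1-e^{-\lambda t}}{\lambda}\,\nu(d\lambda), \label{eq:nu}
\end{equation}
where an atom of $\nu$ at zero represents ``zero-rate'' species, each seen at most once. The SAD and the SAC then determine each other through
\begin{equation}
\psi(t)=\psi(t_0)\left[1-h_{t_0}(1-t/t_0)\right],\qquad \psi'(t_0)=E(N_1(t_0))/t_0. \label{eq:old}
\end{equation}
The first identity makes the rarefaction curve and the Good--Toulmin extrapolation \cite{gt} unbiased. The second does the same for the Good--Turing estimator \cite{good}. Li and Li also showed that the FoF is sufficient, and that only the power law gives a time-invariant or limiting SAD. They proposed the $\rho$-appearance design, which records the first $\rho$ appearances of each species, and asked how much accuracy it loses.

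All of this rests on constant rates. Observed species-time curves, however, reflect turnover as well as sampling \cite{white,scheiner}. Accumulation curves commonly lie below individual-based rarefaction curves \cite{gotelli}, and occasional species have an SAD unlike that of permanent residents \cite{magurran}. This paper asks what an SAD and an SAC say about each other in such a community, and what can still be estimated. We let the rate of each species be an arbitrary function of a hidden stationary reversible Markov process. The class includes equilibrium birth-death and one-dimensional diffusion models of abundance, such as those of Kendall \cite{kendall} and Engen and Lande \cite{engen}.

There are three main results. Theorem 1 turns both identities in (\ref{eq:old}) into inequalities, and shows that the MPPP is the only case of equality. Theorem 2 classifies the time-invariant and limiting SADs jointly with the growth of the SAC. Theorem 3 gives the minimax risk for the discovery rate under each way of recording the data. The FoF, which was sufficient, becomes useless in the worst case. With the appearance times, arbitrary reversible change costs only a factor of order $\log\log n$ in mean squared error.

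Theorem 1 says that faster dynamics make a species easier to detect. The closest results that we know come from work on Ross's conjecture in queueing theory, where the effect of speed is established for stochastically monotone environments \cite{bauerle}, and from the reduction principle in population biology, which concerns the long-run exponential rate \cite{altenberg}. Our inequality holds at every finite time and needs no order on the states. The analytic property behind Theorem 2 is familiar for the effective conductivity of a multicomponent medium \cite{golden}. To our knowledge, the classification drawn from it is new.

Estimation of discovery probabilities is well understood for independent samples, where even the minimax constant is known \cite{yi}. Eriksson \cite{eriksson} allows dependence within sampled sets of bounded size. For a single dependent sequence, windowed Good--Turing estimators have been analyzed under mixing conditions \cite{wingit,nakul,skorski}. That sampling model differs from ours, in which species are independent and each may change on a time scale as long as the survey, or longer.

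The paper is organized as follows. Section \ref{s:model} defines reversible communities, and Section \ref{s:esac} describes their ESACs. Section \ref{s:ineq} gives the inequality, Section \ref{s:limit} the classification, and Section \ref{s:inference} the minimax risks. Section \ref{s:discuss} is a discussion. Proofs are in the appendices.

\section{Reversible Communities}\label{s:model}

We replace the rate of a species by a measure on the time axis.

\head{Definition: (Community)} A {\em community} consists of a constant $\kappa\ge0$ and a shift-invariant measure $M$ on the nonzero locally finite measures $\zeta$ on $\mathbb R$, such that $\int\min\{1,\zeta(0,1]\}M(d\zeta)<\infty$. The observations are generated in three steps.
\begin{enumerate}
\item Generate $\zeta_1,\zeta_2,\ldots$ from a Poisson process with intensity measure $M$.
\item Independently for each $i$, let species $i$ appear as a Poisson process with intensity measure $\zeta_i$. An atom of $\zeta_i$ can produce simultaneous appearances.
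\item Add zero-rate species at the points of an independent Poisson process with rate $\kappa$.
\end{enumerate}

The MPPP is the case where $\zeta(ds)=\lambda\,ds$ for $M$-almost every $\zeta$. For a nonnegative step function $a$ with bounded support, the expected number of species found with sampling effort $a(s)$ at time $s$ is
\[
\Psi[a]=\kappa\int a(s)\,ds+\int\left(1-e^{-\int a\,d\zeta}\right)M(d\zeta).
\]
Write $\Psi(t,u)=\Psi[u\mathbf 1_{(0,t]}]$. We disregard the empty community, except as a possible limit. The counts $N_k(t)$, $k\ge1$, are independent Poisson variables, and
\begin{equation}
\psi(t)=\Psi(t,1),\qquad E(N_1(t))=\partial_u\Psi(t,1),\qquad \psi(t)[1-h_t(1-u)]=\Psi(t,u). \label{eq:surface}
\end{equation}
The last equation holds for $0\le u\le2$, and defines the analytic continuation of $h_t$ for larger $u$. Thus the SAC and the SAD are two sections of one surface.

\head{Definition: (Reversible community)} A {\em finite reversible community} is given by a finite set of states $x$, masses $\mu_x>0$, fluxes $c_{xy}=c_{yx}\ge0$ and rates $\lambda_x\ge0$. At any time the expected number of species in state $x$ is $\mu_x$. Each species jumps from $x$ to $y$ at rate $c_{xy}/\mu_x$, and appears at rate $\lambda_x$ while in state $x$. So $\kappa=0$ and $\zeta(ds)=\lambda_{X_s}ds$, where $X$ is the stationary chain. A community is {\em reversible} if there are finite reversible communities with $\Psi_j[a]\to\Psi[a]$ for every $a$.

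\head{Proposition 1:}
{\em
\begin{description}
\item[a.] The class of reversible communities is closed under sums, positive multiples, changes of the time unit, and convergence of $\Psi[\cdot]$ to that of a community.
\item[b.] If reversible communities satisfy $\lim_{u\downarrow0}\limsup_j\Psi_j(1,u)=0$, then a subsequence converges to a reversible community.
\item[c.] Let $X$ be a measurable stationary Markov process under a $\sigma$-finite measure, possibly with random times of birth and death. Suppose that its one-dimensional distribution $\mu$ is $\sigma$-finite on a standard Borel space, and that its transition operators form a strongly continuous self-adjoint semigroup on $L^2(\mu)$. Then any community given by $\zeta(ds)=\lambda(X_s)ds$, with $\lambda\ge0$ measurable and with rate zero outside the lifetime, is reversible.
\end{description}}

The proof is in Appendix \ref{a:closure}. A coordinate of $X$ that never changes can carry the parameters of a species, so part (c) allows arbitrary heterogeneity. Every MPPP is reversible, being a limit of finite communities with zero fluxes. Two further examples will be needed.

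\head{Example 1: (Clumped MPPP)} For $b>0$, put $\chi_b(u)=(1+b)u/(u+b)$. In an MPPP with ESAC $\psi$, replace each appearance by an independent geometric number of simultaneous appearances, equal to one with probability $b/(1+b)$. The SAC is unchanged, and
\begin{equation}
\Psi[a]=\psi\left(\int\chi_b(a(s))\,ds\right). \label{eq:clump}
\end{equation}
This community is reversible. By Proposition 1(a), it is enough to treat $\psi(t)=1-e^{-\lambda t}$. Take a two-state chain that is silent in the first state and leaves it at rate $(1+b)\lambda$. In the second state it appears at rate $1/\epsilon$, and it leaves that state at rate $b/\epsilon$. As $\epsilon\to0$, $\zeta$ tends to a compound Poisson measure with exponential atoms of mean $1/b$, which gives (\ref{eq:clump}).

\head{Example 2: (Renewal community)} Let $\psi'(t)$ be a finite sum of decaying exponentials with positive coefficients. Take a $\mathrm{Poisson}(\psi(\infty))$ number of species, each appearing as a stationary renewal process whose gaps have survival function $\psi'(t)/\psi'(0)$. The ESAC is $\psi$. This is a finite reversible community, by a special case of Kingman's construction \cite{kingman}. Indeed, the Laplace transform $L(q)$ of the gap density is rational, and decreases from $+\infty$ to $-\infty$ between consecutive poles. Partial fractions therefore give
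\[
\frac1{L(q)}=1+\frac1v\Big(q+\sum_i\frac{a_iq}{q+b_i}\Big),\qquad a_i,b_i>0,\quad v=\frac{|\psi''(0)|}{\psi'(0)}.
\]
Consider a star-shaped chain that appears only at its centre, at rate $v$, jumps to leaf $i$ at rate $a_i$ and returns at rate $b_i$. It is reversible, and conditioning on the first event shows that its gaps have transform $L$.

\section{Expected Species Accumulation Curve}\label{s:esac}

For a finite reversible community, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, let $-A$ be the generator of the chain, and let $V$ be multiplication by $\lambda_x$. Both $A$ and $V$ are self-adjoint and nonnegative. The Feynman--Kac formula gives
\begin{equation}
\Psi(t,u)=\langle1,\,1-e^{-t(A+uV)}1\rangle. \label{eq:FK}
\end{equation}

\head{Proposition 2:}
{\em
\begin{description}
\item[a.] In a reversible community, $\Psi(\cdot,u)$ is a Bernstein function through the origin for every $u>0$. The process $N_+(\cdot)$ has the same distribution as the SAC of an MPPP.
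\item[b.] If a finite stationary Markov chain, with all masses positive, yields a Bernstein ESAC for every choice of the rates $\lambda_x$, then the chain is reversible.
\end{description}}

Part (a) is a form of the classical complete monotonicity of reversible hitting times \cite{keilson}. Part (b) is akin to known spectral criteria for reversibility \cite{jiang}. Short proofs are in Appendix \ref{a:bernstein}.

The SAC alone therefore cannot reveal that a reversible community is changing. The representation (\ref{eq:nu}), and the likelihood of \cite{lili} for the empirical SAC, remain exact. The atom $\nu(\{0\})=\lim_{t\to\infty}\psi(t)/t$ is now the long-run rate of turnover, and the species that contribute to it may be seen many times. Part (b) shows that reversibility is the condition under which these conclusions hold for all rates. We also note the consequence of (\ref{eq:nu}) that
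\begin{equation}
|\psi^{(k)}(t)|\le k!\,\psi(t)/t^k,\qquad k\ge1. \label{eq:deriv}
\end{equation}

\section{Rarefaction Inequality}\label{s:ineq}

Under the MPPP, $\Psi(t,u)$ depends only on the total effort $tu$. In every other reversible community, spreading the same effort over a longer period finds strictly more species.

\head{Theorem 1:} {\em In a reversible community,
\begin{equation}
u\,\partial_u\Psi(t,u)\le t\,\partial_t\Psi(t,u),\qquad t,u>0. \label{eq:main}
\end{equation}
Moreover, for every $t_0>0$ the following statements hold.
\begin{description}
\item[a.] $E(N_1(t_0))/t_0\le\psi'(t_0)$.
\item[b.] The curve $\psi(t_0)[1-h_{t_0}(1-t/t_0)]$ is at least $\psi(t)$ when $0<t<t_0$, and at most $\psi(t)$ when $t>t_0$.
\item[c.] If equality holds in (\ref{eq:main}) at one point, or in (a), or in (b) at one $t$, then the community is an MPPP.
\end{description}}

The proof, in Appendix \ref{a:ineq}, cuts the survey at its midpoint and uses the operator monotonicity of the logarithm. The case $t=t_0/k$ of (b), for an integer $k$, follows from H\"older's inequality in any community. The full statement does not hold in that generality. Consider a seasonal species with $\zeta=\lambda\sum_{j\in\mathbb Z}\delta_{U+j}$, where $U$ is uniform on $(0,1)$. As $t\downarrow1$, $E(N_1(t))/t$ tends to $\lambda e^{-\lambda}$, which exceeds $\psi'(t)=(1-e^{-\lambda})e^{-\lambda}$.

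Part (a) says that the slope of the SAC in a log-log plot is never smaller than the proportion of singletons $p_1(t_0)$. Nothing more can be said about $p_1(t_0)$ from the ESAC. In Example 1, $\psi$ is an arbitrary Bernstein function and the ratio of the two sides of (a) is $b/(1+b)$, an arbitrary number in $(0,1)$. Part (b) says that the extrapolation implied by the SAD remains a lower bound, however the rates fluctuate.

Theorem 1 also has a purely probabilistic form. Let $X$ be a stationary reversible Markov process and $f$ a bounded measurable function. Applying (\ref{eq:main}) with the rates $\sup f-f$ shows that
\[
t\longmapsto E\exp\left(\frac1t\int_0^tf(X_s)\,ds\right)\quad\mbox{is nonincreasing on }(0,\infty).
\]

\section{Time-invariant and Limiting SADs}\label{s:limit}

A {\em complete Bernstein function} is a finite function on $(0,\infty)$ of the form
\[
g(q)=\alpha+\beta q+\int_{(0,\infty)}\frac{q}{q+x}\,\omega(dx),
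\]
with $\alpha,\beta\ge0$ and $\omega$ a positive measure. Equivalently, $g$ is nonnegative on $(0,\infty)$, extends analytically to $\mathbb C\setminus(-\infty,0]$, and has $\im g\ge0$ on the upper half-plane \cite[Chapter 6]{ssv}.

For a probability vector $p=(p_1,p_2,\ldots)$, put $\phi_p(u)=1-\sum_kp_k(1-u)^k$. Call $p$ a {\em geometric mixture} if $p_k=\int(1-\theta)\theta^{k-1}\pi(d\theta)$ for a probability measure $\pi$ on $[0,1)$. In that case
\[
\phi_p(u)=\int\frac{u}{1-\theta+\theta u}\,\pi(d\theta).
\]
Hence $p$ is a geometric mixture exactly when $\phi_p$ extends to a complete Bernstein function.

\head{Definition: (Index of an SAD)} The {\em index} of a geometric mixture $p$ is
\[
w(p)=\frac1\pi\sup_{\im u>0}\arg\phi_p(u)\in(0,1].
\]

\head{Theorem 2:} {\em Let $p$ be a probability vector.
\begin{description}
\item[a.] Let $\psi$ be positive, continuous and nondecreasing on $(0,\infty)$. There is a reversible community with ESAC $\psi$ and with $p(t)=p$ for all $t$ if and only if $p$ is a geometric mixture and
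\begin{equation}
q^2\int_0^\infty e^{-qt}\psi(t)\,dt=C\,g(q)^{1-w(p)},\qquad q>0, \label{eq:class}
\end{equation}
for a constant $C>0$ and a nonzero complete Bernstein function $g$.
\item[b.] If $p(t)\to p$ as $t\to\infty$ in a reversible community, then $p$ is a geometric mixture and $\liminf_{t\to\infty}t\psi'(t)/\psi(t)\ge w(p)$.
\item[c.] There is a reversible community with $p(t)\to p$ and $t\psi'(t)/\psi(t)\to z$ if and only if $p$ is a geometric mixture and $w(p)\le z\le1$.
\end{description}}

The proof is in Appendix \ref{a:class}. The power law of \cite{lili} is the boundary case $\psi(t)=t^z$, $\phi_p(u)=u^z$, $w(p)=z$. By Theorem 1(c), it is the only time-invariant case in which $p_1$ equals the log-log slope.

Every limiting SAD is thus a hollow curve, with $p_k$ decreasing and log-convex. The log-series distribution, which cannot be a limit under the MPPP, is a limit here. This agrees with its occurrence among the occasional species of a long survey \cite{magurran}. A Bernstein function is complete exactly when its L\'evy measure has a completely monotone density \cite{ssv}. So a Poisson-lognormal SAD is never a limit, and an SAD in the family $\mathrm{LDR}_1$ of \cite{lili}, whose L\'evy density is proportional to $\lambda^{1/c-2}e^{-b\lambda/c}$, is a limit exactly when $c\ge1/2$.

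Theorem 2 imposes more than the real inequality (\ref{eq:main}). For example, take $\phi_p(u)=\sqrt u/2+u/(1+u)$. Then $\sup_{u>0}u\phi_p'(u)/\phi_p(u)<1$, but the pole at $u=-1$ gives $w(p)=1$. This SAD is compatible only with $z=1$.

\section{Inference on the Discovery Rate}\label{s:inference}

Set $t_0=1$. We estimate $\psi'(1)$, the rate at which a continued survey would find new species. Let $\mathcal C_n$ be the class of all reversible communities with $\psi(1)\le n$. For a given form of the data, the minimax risk is
\[
R_n=\inf_T\sup_{\mathcal C_n}E\left(T-\psi'(1)\right)^2,
\]
where $T$ ranges over all estimators based on those data.

\head{Theorem 3:} {\em Let $C_*=\max_{x>0}x^2/(e^x-1)=0.6476\ldots$.
\begin{description}
\item[a.] If only the FoF is observed, then $R_n=n^2/4$.
\item[b.] If the first $\rho$ appearance times of each species in $(0,1]$ are observed, where $\rho\ge1$ is finite and may depend on $n$, then
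\[
R_n=(1+o(1))\,\frac{n(\log n)^2}{2\pi^2}.
\]
\item[c.] If all appearance times of each species in $(0,1]$ are observed, then
\[
R_n=(1+o(1))\,2C_*\,n\log\log n.
\]
\end{description}}

Under the MPPP, the Good--Turing estimator $N_1(1)$ has risk at most $n$. Part (a) says that in $\mathcal C_n$ no function of the FoF improves on the constant $n/2$. Part (b) gives the worst-case cost of the $\rho$-appearance design for this target. For $\rho=1$ its lower bound uses only MPPPs, so the same constant holds in the model of \cite{lili}. The lower bound in (c) uses only finite reversible communities with uniformly bounded appearance rates.

We now describe the optimal estimator for (c). A {\em gap} is the time between two consecutive appearances of a species within the survey. A species has at most one gap longer than $1/2$. Let $G_1,G_2,\ldots$ be these long gaps. With $P_m$ the Legendre polynomial of degree $m$, put
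\[
k_m(x)=\frac{1-P_m(x)}{1-x},\qquad \ell_m=\sum_{j=1}^m\frac1j,
\]
and define
\begin{equation}
T_m=2\left[N_+(1)-N_+(1/2)\right]-\sum_i\left[4k_m(4G_i-3)-2\right]. \label{eq:T}
\end{equation}

\head{Proposition 3:} {\em In every reversible community and for every $m\ge1$,
\[
|E(T_m)-\psi'(1)|\le2(m+1)(m+2)4^{-m}\psi(1),\qquad
\Var(T_m)\le2\ell_m|\psi''(1)|+36\,\psi(1).
\]}

The choice $m=\lceil\log n\rceil$ attains the risk in Theorem 3(c). No feature of the dynamics enters the estimator. A gap of length $s$ fits in the survey only if it starts before time $1-s$, a censoring effect familiar from renewal processes observed in a window \cite{vardi}. The exact correction $1/(1-s)$ has infinite variance, and $k_m$ replaces it by a polynomial. Reversibility makes $\psi$ analytic, so a degree of order $\log n$ removes the bias. The variance grows like the logarithm of the degree, which is the source of the iterated logarithm. Proposition 3 is proved in Appendix \ref{a:legendre}, and Theorem 3 in Appendix \ref{a:minimax}.

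\section{Discussion}\label{s:discuss}

The results divide the theory of the MPPP into three parts: (1) the law of the SAC, which survives reversible change unaltered; (2) the identities between the SAD and the SAC, which survive as inequalities of known direction; and (3) the sufficiency of the FoF and the uniqueness of the power law, which fail. In practice, appearance times should be kept even when only counts seem to be needed. The statistic $T_m-N_1(1)$ estimates a quantity that is zero for an MPPP and positive for every other reversible community.

Theorems 1 and 2 concern expected counts, so they apply also to dependent species whose individual rate processes are of the stated form. Theorem 3 uses independence between species, and its parts (b) and (c) are asymptotic. For moderate $n$, the term of order $n$ in Proposition 3 is not negligible. Seasonal cycles and trends lie outside the class studied here. We have also not characterized the possible pairs $(\psi,p(t_0))$ for one fixed finite $t_0$. Theorem 1 gives a necessary condition, and a complete description remains open.

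\appendix

\section{Proof of Proposition 1}\label{a:closure}

The random measure $\Xi=\kappa\,ds+\sum_i\zeta_i$ satisfies $E\exp(-\int a\,d\Xi)=\exp(-\Psi[a])$. We use the following facts \cite[Chapters 3 and 4]{kallenberg}. An infinitely divisible random measure has a unique L\'evy--Khintchine representation, so communities correspond one-to-one to stationary infinitely divisible random measures. Infinite divisibility is preserved by convergence in distribution, and this convergence is metrizable. A sequence is relatively compact if its masses on each bounded set are tight. Finally, a stationary random measure has no fixed atoms, so convergence in distribution to it is equivalent to convergence of the Laplace functional on step functions.

The reversible communities are therefore the closure of the finite ones in a metric space. The finite ones are stable under sums, positive multiples and changes of the time unit, which proves (a). The condition in (b) makes $\Xi_j(0,1]$ tight. Stationarity gives tightness on all bounded sets, which proves (b). In particular, a pointwise limit of functionals of reversible communities is again such a functional whenever it satisfies $\Psi(1,u)\to0$ as $u\downarrow0$.

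For (c), monotone convergence and (a) allow us to assume that $\lambda$ is a simple function with $\mu\{\lambda>0\}<\infty$. Write the semigroup as $e^{-tA}$, and let $V$ be multiplication by $\lambda$. For integrable $y\ge0$,
\[
1-e^{-\int y}=\int y-\iint_{s<s'}y(s)\,e^{-\int_s^{s'}y}\,y(s')\,ds\,ds'.
\]
Take $y(s)=a(s)\lambda(X_s)$. The Markov property and the Feynman--Kac formula give
\begin{equation}
\Psi[a]=\int a\,ds\int\lambda\,d\mu-\iint_{s<s'}a(s)a(s')\langle\lambda,U(s,s')\lambda\rangle\,ds\,ds'. \label{eq:dyson}
\end{equation}
Here $U(s,s')$ is the ordered product of the contractions $e^{-l(A+\alpha V)}$, one for each piece of $(s,s')$ of length $l$ on which $a=\alpha$.

Put $A_h=(I-e^{-hA})/h$. As $h\downarrow0$, $A_hf\to Af$ on the domain of $A$. By the Trotter--Kato theorem, the right side of (\ref{eq:dyson}) is the limit of the same expression with $A_h$ in place of $A$.

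Next choose finite families of disjoint sets $B_x$ of finite positive measure, which cover $\{\lambda>0\}$ and on each of which $\lambda$ is constant. Choose them so that the orthogonal projections $\Pi$ onto the spans of their indicators tend strongly to $I$. Since $A_h$ is bounded, the expression for $A_h$ is the limit of the expressions for $\Pi A_h\Pi$. The projection $\Pi$ commutes with $V$ and fixes $\lambda$. On its range, $-\Pi A_h\Pi$ generates a finite chain with masses $\mu(B_x)$, symmetric fluxes $\langle\mathbf 1_{B_x},e^{-hA}\mathbf 1_{B_y}\rangle/h$, and nonnegative killing rates $d_x$.

Replace killing by a jump to an extra state with mass $N$, rate zero and flux $\mu(B_x)d_x$ to each $x$. This is a finite reversible community. As $N\to\infty$ the extra state becomes absorbing, and (\ref{eq:dyson}) converges to its value for the killed chain. All functionals in these three limits satisfy $\Psi(1,u)\le u\int\lambda\,d\mu$. Taking the limits in reverse order proves (c). \hfill$\Box$

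\section{Proof of Proposition 2}\label{a:bernstein}

Expand the vector $1$ in orthonormal eigenvectors of $A+uV$. Then (\ref{eq:FK}) becomes $\sum_j\gamma_j(1-e^{-\theta_jt})$ with $\gamma_j,\theta_j\ge0$. Pointwise limits of Bernstein functions are Bernstein functions \cite{ssv}, and $\Psi(0+,u)=0$ in any community by dominated convergence. The first appearance times after time $0$ form a Poisson process with mean function $\psi$, exactly as in the MPPP with the same $\psi$. This proves (a).

For (b), normalize $\mu$ to have total mass one, so that $A1=A^*1=0$ and $\langle1,1\rangle=1$. Take $\lambda=1+\epsilon f$, with $f$ real and $\epsilon$ small. The function $1-\psi(t)$ is completely monotone. Hence $\langle1,e^{-t(A+\epsilon f)}1\rangle$ is the Laplace transform of a probability measure on $[-1,\infty)$. For $k\ge2$ its $k$th moment is
\[
\langle1,(A+\epsilon f)^k1\rangle=\epsilon^2\langle f,A^{k-2}f\rangle+O(\epsilon^3).
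\]
The square of the third moment is at most the product of the second and the fourth. Let $A_s$ and $A_a$ be the symmetric and antisymmetric parts of $A$. Letting $\epsilon\to0$ gives
\[
\langle f,A_sf\rangle^2\le\|f\|^2\langle f,A^2f\rangle=\|f\|^2\left(\|A_sf\|^2-\|A_af\|^2\right).
\]
If $f$ is an eigenvector of $A_s$, this forces $A_af=0$. Such eigenvectors span the space, so $A=A^*$. \hfill$\Box$

\section{Proof of Theorem 1}\label{a:ineq}

Fix $t,u>0$. Put $r=t/2$, $I_1=u\zeta(0,r]$ and $I_2=u\zeta(r,2r]$. We prove the stronger inequality
\begin{equation}
t\,\partial_t\Psi-u\,\partial_u\Psi\ \ge\ \frac14\int e^{-I_1-I_2}\left(e^{-I_1}-e^{-I_2}\right)^2M(d\zeta). \label{eq:strong}
\end{equation}

{\em Finite communities.} Let $H=A+uV$, $K=e^{-rH}$ and $v=K1$. The operator $K$ is self-adjoint and positive definite, and its entries are nonnegative. Let $D$ be multiplication by the positive function $v$. For real $f$,
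\[
\langle f,(D-K)f\rangle=\frac12\sum_{x,y}\mu_xK_{xy}(f_x-f_y)^2\ge0.
\]
Thus $0<K\le D$. The logarithm is operator monotone \cite[Chapter V]{bhatia}, so $\log K\le\log D$. By (\ref{eq:FK}),
\begin{equation}
t\,\partial_t\Psi=2r\langle v,Hv\rangle=-2\langle v,(\log K)v\rangle\ge-2\sum_x\mu_xv_x^2\log v_x. \label{eq:log}
\end{equation}

Let $E_x$ denote expectation given $X_r=x$. By the Markov property and reversibility, $I_1$ and $I_2$ are independent and identically distributed under $E_x$, with $E_x(e^{-I_i})=v_x$. Also
\[
u\,\partial_u\Psi=\sum_x\mu_xE_x\left[(I_1+I_2)e^{-I_1-I_2}\right].
\]
Put $Z_i=I_i+\log v_x$. Then $E_x(e^{-I_1-I_2}e^{Z_i})=v_x^2=E_x(e^{-I_1-I_2})$, and therefore
\begin{equation}
-2v_x^2\log v_x-E_x\left[(I_1+I_2)e^{-I_1-I_2}\right]
=E_x\Big[e^{-I_1-I_2}\sum_{i=1}^2(e^{Z_i}-1-Z_i)\Big]. \label{eq:entropy}
\end{equation}
Write $\bar Z=(Z_1+Z_2)/2$ and $\delta=(I_1-I_2)/2$. The sum on the right equals $2(e^{\bar Z}\cosh\delta-1-\bar Z)$. By $e^y\ge1+y$, it is at least
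\[
2\log\cosh\delta=-\log(1-\tanh^2\delta)\ge\tanh^2\delta
=\left(\frac{e^{-I_1}-e^{-I_2}}{e^{-I_1}+e^{-I_2}}\right)^2\ge\frac14\left(e^{-I_1}-e^{-I_2}\right)^2.
\]
Summing (\ref{eq:entropy}) against $\mu$ and using (\ref{eq:log}) proves (\ref{eq:strong}).

{\em General communities.} Let $a_{ij}$ equal $iu$ on $(0,r]$, $ju$ on $(r,2r]$, and zero elsewhere. The integral in (\ref{eq:strong}) is $2\Psi[a_{22}]-\Psi[a_{31}]-\Psi[a_{13}]$, in which the terms with $\kappa$ cancel. It is therefore continuous under convergence of communities. The function $\Psi$ is concave and smooth in each variable separately. When differentiable concave functions converge pointwise to a differentiable function, their derivatives converge locally uniformly. So (\ref{eq:strong}) passes to the limit. The same fact shows that both partial derivatives of $\Psi$ are jointly continuous.

This proves (\ref{eq:main}), and (a) is the case $u=1$. By the chain rule, for each $c>0$,
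\begin{equation}
s\longmapsto\Psi(s,c/s)\quad\mbox{is nondecreasing.} \label{eq:mono}
\end{equation}
Take $c=t$ and compare $s=t$ with $s=t_0$. In view of (\ref{eq:surface}), this gives (b).

{\em Equality.} Equality in (b) makes the function in (\ref{eq:mono}) constant on an interval. So in every case of (c), equality holds in (\ref{eq:main}) at some point $(2r,u)$. By (\ref{eq:strong}), $\zeta(0,r]=\zeta(r,2r]$ for $M$-almost every $\zeta$. Stationarity gives $\zeta(0,kr]=k\zeta(0,r]$, and hence $\Psi(kr,1/(kr))=\Psi(r,1/r)$, for all integers $k\ge1$. By (\ref{eq:mono}), $\Psi(s,1/s)$ is constant on $[r,\infty)$. For $s\ge r$, stationarity then gives
\[
0=\Psi\left(2s,\frac1{2s}\right)-\Psi\left(s,\frac1s\right)
=\frac12\int\left(e^{-\zeta(0,s]/(2s)}-e^{-\zeta(s,2s]/(2s)}\right)^2M(d\zeta).
\]
Thus almost every $\zeta$ satisfies $\zeta(x-s,x]=\zeta(x,x+s]$ for all rational $x$ and all rational $s\ge r$. Subtract two such equations with the same $x$. It follows that two rational intervals of equal length have equal mass if they are at least $2r$ apart. Comparison with a distant third interval removes the restriction on distance. So $\zeta$ is invariant under rational shifts, and is a multiple of Lebesgue measure. The community is an MPPP. \hfill$\Box$

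\section{Proof of Theorem 2}\label{a:class}

For $q,u>0$, define
\[
F(q,u)=q^2\int_0^\infty e^{-qt}\Psi(t,u)\,dt.
\]
Let $\Omega$ be the set of $(q,u)\in(\mathbb C\setminus(-\infty,0])^2$ with $|\arg q-\arg u|<\pi$. It is open and connected.

\head{Lemma A:} {\em For a reversible community, $F$ extends to an analytic map from $\Omega$ to $\mathbb C\setminus(-\infty,0]$. It satisfies $\im F\ge0$ whenever $\im q\ge0$ and $\im u\ge0$.}

\vspace{0.3cm}
{\em Proof.} First take a finite community. For $(q,u)\in\Omega$, the numbers $1,q,u$ generate a convex cone of angle less than $\pi$. Hence the numerical range of $q+A+uV$ omits zero, and this operator is invertible. Put $f=q(q+A+uV)^{-1}1$. By (\ref{eq:FK}), $F=q\langle1,1-f\rangle$, which is analytic on $\Omega$. Since $(A+uV)f=q(1-f)$,
\begin{equation}
F=q\|1-f\|^2+\langle f,Af\rangle+u\langle f,Vf\rangle, \label{eq:energy}
\end{equation}
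where the inner product is conjugate-linear in its first argument. So $F$ lies in the cone generated by $1,q,u$. It can vanish only if $f=1$ and $V=0$, which is the empty community. This proves the lemma in the finite case.

In general, let finite communities converge to the given one. Since $\Psi_j(t,u)\le\max\{1,t\}\Psi_j(1,u)$, we have $F_j\to F>0$ on $(0,\infty)^2$. The functions $\sqrt{F_j}$ have positive real part on $\Omega$, so they form a normal family. An analytic function on $\Omega$ is determined by its values on $(0,\infty)^2$. Hence $\sqrt{F_j}$ converges on $\Omega$. The limit has positive real part by the minimum principle, and the lemma follows. \hfill$\Box$

\vspace{0.3cm}
{\em Necessity in (a).} If $p(t)=p$ for all $t$, then $\Psi(t,u)=\psi(t)\phi_p(u)$ for $0\le u\le1$. By analyticity this holds for all $u>0$, with $\phi_p(u)=\Psi(1,u)/\psi(1)$. Thus $F(q,u)=G(q)\phi_p(u)$, where $G(q)$ is the left side of (\ref{eq:class}). Lemma A, with one variable set to $1$, shows that $G$ and $\phi_p$ are complete Bernstein functions. So $p$ is a geometric mixture.

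The factorization extends to $\Omega$. For $q$ and $u$ in the upper half-plane, $\arg G(q)$ and $\arg\phi_p(u)$ lie in $[0,\pi)$, and the product has nonnegative imaginary part. Hence the sum of these arguments is at most $\pi$. Taking the supremum over $u$ gives $0\le\arg G(q)\le(1-w)\pi$, where $w=w(p)$. If $w<1$, then $g=G^{1/(1-w)}$ is a complete Bernstein function. If $w=1$, then $G$ is constant. In both cases (\ref{eq:class}) holds.

{\em Sufficiency in (a).} Let $\mathcal F$ be the set of pointwise limits on $(0,\infty)^2$ of the functions $F$ of finite reversible communities. For positive $q$ and $u$, the vector $f$ in Lemma A minimizes the right side of (\ref{eq:energy}). That is,
\begin{equation}
F(q,u)=\min_f\Big\{q\sum_x\mu_x(1-f_x)^2+\sum_{\{x,y\}}c_{xy}(f_x-f_y)^2+u\sum_x\mu_x\lambda_xf_x^2\Big\}. \label{eq:min}
\end{equation}
These functions are concave, so pointwise convergence is locally uniform. Thus $\mathcal F$ is a convex cone closed under pointwise limits of sequences.

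Consider finite sums $g(q)=\sum_i\alpha_iq/(q+x_i)$ and $\chi(u)=\sum_j\beta_ju/(u+y_j)$ with positive parameters. Build a star whose centre has mass $\epsilon$ and rate zero. For each $i$, attach a leaf with flux $\alpha_i$, mass $\alpha_i/x_i$ and rate zero. For each $j$, attach a leaf with flux $\beta_j$, mass $\epsilon$ and rate $\beta_j/(\epsilon y_j)$. The minimum in (\ref{eq:min}) may be restricted to $0\le f\le1$, so the states of mass $\epsilon$ contribute $O(\epsilon q)$ to the first sum. Drop these terms, and let $z$ be the value of $f$ at the centre. Minimizing over the leaves gives $g(q)(1-z)^2+\chi(u)z^2$. Minimizing over $z$ and letting $\epsilon\to0$, we obtain
\begin{equation}
\frac{g(q)\chi(u)}{g(q)+\chi(u)}\in\mathcal F. \label{eq:series}
\end{equation}
Every complete Bernstein function is a pointwise limit of such finite sums. So (\ref{eq:series}) holds for all nonzero complete Bernstein functions $g$ and $\chi$.

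Now let $g$ be as in (\ref{eq:class}), and let $\chi=\phi_p^{1/w}$. This is a complete Bernstein function by the definition of $w=w(p)$. If $w<1$, then
\[
g^{1-w}\chi^w=\frac{\sin\pi w}{\pi}\int_0^\infty\frac{g\cdot x\chi}{g+x\chi}\,x^{-1-w}dx,
\]
which belongs to $\mathcal F$ by approximation with Riemann sums. If $w=1$, letting a constant $g$ tend to infinity in (\ref{eq:series}) gives $\chi\in\mathcal F$. In both cases there are finite reversible communities with $F_j(q,u)\to Cg(q)^{1-w}\phi_p(u)$.

The measure $d_t\Psi_j(t,u)$ has Laplace transform $F_j(q,u)/q$. By (\ref{eq:class}) and the continuity theorem for Laplace transforms, $\Psi_j(t,u)\to\psi(t)\phi_p(u)$ for all $t,u>0$. Since $\phi_p(0+)=0$, Proposition 1(b) gives a reversible community with $\Psi(t,u)=\psi(t)\phi_p(u)$. Its ESAC is $\psi$, and its SAD is $p$ at all times.

{\em Proof of (b).} We first note that any $\psi$ satisfying (\ref{eq:class}) with $w(p)=w$ obeys
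\begin{equation}
t\psi'(t)\ge w\,\psi(t). \label{eq:slope}
\end{equation}
Indeed, the geometric mixture with $\phi(u)=u^w$ also has index $w$. By (a), $\psi(t)u^w$ belongs to a reversible community, and (\ref{eq:main}) gives (\ref{eq:slope}).

Suppose that $p(t)\to p$. Choose $t_j\to\infty$ along which $t\psi'(t)/\psi(t)$ tends to its lower limit. By Proposition 1(a), the functions $\Psi_j(t,u)=\Psi(t_jt,u)/\psi(t_j)$ belong to reversible communities. For $0\le u\le1$ and $t>0$,
\[
\Psi_j(t,u)/\Psi_j(t,1)=\phi_{p(t_jt)}(u)\to\phi_p(u),\qquad\Psi_j(1,1)=1.
\]
By Proposition 1(b), a subsequence converges to a reversible community with time-invariant SAD $p$ and an ESAC $\psi_\infty$ with $\psi_\infty(1)=1$. By (a), $p$ is a geometric mixture. Convergence of derivatives and (\ref{eq:slope}) give $\lim_jt_j\psi'(t_j)/\psi(t_j)=\psi_\infty'(1)\ge w(p)$.

{\em Proof of (c).} Necessity follows from (b) and the concavity of $\psi$. For sufficiency, apply (a) to $\psi(t)=t^z$. The left side of (\ref{eq:class}) is $\Gamma(1+z)q^{1-z}$. Take $g(q)=q^{(1-z)/(1-w)}$ if $w<1$, and $g=1$ if $w=1$. \hfill$\Box$

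\section{Proof of Proposition 3}\label{a:legendre}

Write $f=-\psi''$. Let $0\le x_1<x_2<y_1<y_2\le1$. A species has a pair of consecutive appearances in $(x_1,x_2]\times(y_1,y_2]$ exactly when it is seen in both intervals and not in $(x_2,y_1]$, and it then has just one such pair. By inclusion-exclusion and stationarity, the expected number of these species is
\[
\psi(y_1-x_1)+\psi(y_2-x_2)-\psi(y_2-x_1)-\psi(y_1-x_2)=\int_{x_1}^{x_2}\int_{y_1}^{y_2}f(y-x)\,dy\,dx.
\]
Since each species has at most one long gap, the $G_i$ form a Poisson process with intensity
\begin{equation}
(1-s)f(s),\qquad 1/2<s<1. \label{eq:gaps}
\end{equation}
A species first seen after time $1/2$ has no long gap. So this process is independent of $N_+(1)-N_+(1/2)$.

Put $W(s)=4k_m(4s-3)-2$. Then $(1-s)W(s)=2s-1-P_m(4s-3)$. Integration by parts gives $2[\psi(1)-\psi(1/2)]=\psi'(1)+\int_{1/2}^1(2s-1)f(s)\,ds$. By Rodrigues' formula,
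\[
E(T_m)-\psi'(1)=\int_{1/2}^1P_m(4s-3)f(s)\,ds
=\frac{4^{-m-1}}{2^mm!}\int_{-1}^1(1-x^2)^mf^{(m)}\left(\frac{x+3}4\right)dx.
\]
By (\ref{eq:deriv}), $|f^{(m)}|\le(m+2)!\,2^{m+2}\psi(1)$ on $[1/2,1]$. This proves the bound on the bias.

On $[-1,1)$ we have $0\le k_m(x)\le2/(1-x)$. We also have
\begin{equation}
\int_{-1}^1(1-x)k_m(x)^2dx=\int_{-1}^1k_m(x)\,dx=2\ell_m. \label{eq:harm}
\end{equation}
The first equality holds because $P_m$ is orthogonal to $k_m$, which has degree $m-1$. For the second, integrate the Christoffel--Darboux identity $(P_{j-1}-P_j)/(1-x)=j^{-1}\sum_{i<j}(2i+1)P_i$ and sum over $j=1,\ldots,m$.

By the variance formula for Poisson processes,
\[
\Var(T_m)=4[\psi(1)-\psi(1/2)]+\int_{1/2}^1(1-s)W(s)^2f(s)\,ds.
\]
Use $W(s)^2\le4+16k_m(4s-3)^2$. The two terms with coefficient $4$ count disjoint sets of observed species, so together they are at most $4\psi(1)$. By (\ref{eq:deriv}), $f(s)\le f(1)+48(1-s)\psi(1)$. By (\ref{eq:harm}), the remaining term is at most
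\[
2\ell_mf(1)+48\,\psi(1)\int_{1/2}^1\left(1-P_m(4s-3)\right)^2ds.
\]
The last integral equals $1/2+1/(4m+2)\le2/3$. This proves the bound on the variance. \hfill$\Box$

\section{Proof of Theorem 3}\label{a:minimax}

We use the van Trees inequality \cite{gill}, with prior density $\cos^2(\pi\tau/2)$, in the following form. Suppose that the data form a Poisson process whose finite intensity $\Lambda_\tau$ depends smoothly on $\tau\in[-1,1]$. Let $\mathcal I(\tau)=\int(\partial_\tau\log\Lambda_\tau)^2\Lambda_\tau$ be its Fisher information. If the target is an affine function of $\tau$ with slope $\beta$, then every estimator has maximum risk at least
\begin{equation}
\beta^2\big/\big(\sup_\tau\mathcal I(\tau)+\pi^2\big). \label{eq:vt}
\end{equation}

\subsection*{Part (a)}

Since $0\le\psi'(1)\le n$, the constant $n/2$ has risk at most $n^2/4$. Compare the MPPP with $\psi=n\chi_b$ and the clumped MPPP (\ref{eq:clump}) with $\psi(t)=nt$. Both have $\Psi(1,u)=n\chi_b(u)$, so their FoFs have the same distribution. Their discovery rates are $nb/(1+b)$ and $n$. Any estimator has risk at least $n^2/[4(1+b)^2]$ under one of them. Let $b\to0$.

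\subsection*{Part (b)}

We need three formulas for the Bessel functions $J_0$ and $J_1=-J_0'$ \cite{watson}. For $B,x>0$,
\[
J_0(Bx)=\frac2\pi\int_B^\infty\frac{\sin(\xi x)}{\sqrt{\xi^2-B^2}}\,d\xi,\qquad
\int_0^\infty\frac{J_1(y)^2}{y}\,dy=\frac12,\qquad
\frac{2J_1(y)}y=\frac2\pi\int_{-1}^1\sqrt{1-v^2}\cos(vy)\,dv.
\]
The change of variable $s=\sech x$ below is the one that governs the extrapolation of completely monotone functions in \cite{brown}. Fix $\varepsilon\in(0,1)$.

{\em Upper bound.} Let $r_i$ be the first appearance times, and put $x_i=\arcosh(1/r_i)$. With $B=(1+\varepsilon)(\log n)/\pi$, use the estimator
\[
T=\sum_i\frac{BJ_1(Bx_i)}{\sinh x_i}.
\]
Put $\Phi(x)=\psi'(\sech x)\sech^2x$. Then $\Phi$ is even, $\Phi(0)=\psi'(1)$, and $0\le\Phi\le n$ by (\ref{eq:deriv}). The $x_i$ form a Poisson process with intensity $\Phi(x)\sinh x$ on $(0,\infty)$. Hence
\[
\Var(T)=B^2\int_0^\infty\frac{J_1(Bx)^2}{\sinh x}\,\Phi(x)\,dx\le\frac{nB^2}2.
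\]

Choose $\gamma<\pi/2$ with $\gamma(1+\varepsilon)>\pi/2$. If $|\im x|\le\gamma$, then $s=\sech x$ satisfies $|\arg s|\le\gamma$ and $|s|\le1/(\cos\gamma\cosh\re x)$. By (\ref{eq:nu}), $\psi'$ is analytic for $\re s>0$, with $|\psi'(s)|\le\psi'(\re s)\le n\max\{1,1/\re s\}$. So $|\Phi(x)|\le C_\gamma ne^{-|\re x|}$ on this strip. Shifting the contour shows that the Fourier transform $\widehat\Phi(\xi)=\int\Phi(x)e^{-i\xi x}dx$ satisfies $|\widehat\Phi(\xi)|\le2C_\gamma ne^{-\gamma|\xi|}$. Integration by parts and the formula for $J_0$ give
\[
E(T)-\Phi(0)=\int_0^\infty J_0(Bx)\Phi'(x)\,dx=-\frac1\pi\int_B^\infty\frac{\xi\,\widehat\Phi(\xi)}{\sqrt{\xi^2-B^2}}\,d\xi.
\]
The exchange of integrals is valid because $\Phi'$ is integrable and the truncated integrals in the formula for $J_0$ are uniformly bounded. The bias is thus $O(n\sqrt Be^{-\gamma B})=o(\sqrt n)$, uniformly over $\mathcal C_n$. Hence $R_n\le nB^2/2+o(n)$.

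{\em Lower bound for $\rho=1$.} Now take $B=(1-\varepsilon)(\log n)/\pi$. The function $\Theta(x)=2J_1(Bx)/(Bx)$ is even and entire, with $\Theta(0)=1$ and $|\Theta(x)|\le e^{B|\im x|}$. The map $\sech$ takes the strip $|\im x|<\pi/2$ onto the half-plane $\re s>0$, and identifies only $x$ with $-x$. So
\[
d(s)=\frac2{1+s}\,\Theta(\arcosh(1/s))
\]
is analytic for $\re s>0$, real on the real axis, and bounded by $2e^{\pi B/2}/|1+s|$. By the Paley--Wiener theorem, $d(s)=\int_0^\infty e^{-\lambda s}\sigma(\lambda)\,d\lambda$ for a real function $\sigma$ with $\|\sigma\|_2\le\sqrt2\,e^{\pi B/2}$. Moreover $d(1)=1$, and
\[
\int_0^1d(s)^2ds=\int_0^\infty\Theta(x)^2\frac{4\sinh x}{(1+\cosh x)^2}\,dx\le\int_0^\infty\Theta(x)^2x\,dx=\frac2{B^2}.
\]

For $|\tau|\le1$, consider the MPPP with
\[
\nu_\tau(d\lambda)=(1-\varepsilon)n\,\delta_0(d\lambda)+\sqrt n\,B^2\left(|\sigma(\lambda)|+\tau\sigma(\lambda)\right)d\lambda.
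\]
By the Cauchy--Schwarz inequality, $\psi_\tau(1)\le(1-\varepsilon)n+4B^2n^{1-\varepsilon/2}$, which is at most $n$ for large $n$. The first appearance times have intensity $\psi_\tau'\ge(1-\varepsilon)n$, and $\partial_\tau\psi'_\tau=\sqrt nB^2d$. Thus $\beta=\sqrt nB^2$ and $\mathcal I(\tau)\le2B^2/(1-\varepsilon)$. By (\ref{eq:vt}), $R_n\ge(1-\varepsilon-o(1))nB^2/2$.

{\em Lower bound for general $\rho$.} Let $T$ be an estimator under the $\rho$-appearance design. We may assume $0\le T\le n$. Let $T'$ be the function of the SAC obtained by repeating each first appearance time $\rho$ times and applying $T$. Clump the above MPPPs as in Example 1. This changes neither the SAC nor the target. Except with probability at most $n\rho b$, the first clump of every observed species has size at least $\rho$, and then $T=T'$. The risks of $T$ and $T'$ differ by at most $n^3\rho b$. Letting $b\to0$ for fixed $n$ transfers the lower bound from $T'$ to $T$. Finally let $\varepsilon\to0$ in the upper and lower bounds.

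\subsection*{Part (c)}

{\em Upper bound.} By (\ref{eq:nu}), $|\psi''(1)|=\int\lambda e^{-\lambda}\nu(d\lambda)\le C_*\psi(1)$. Apply Proposition 3 with $m=\lceil\log n\rceil$. The bias tends to zero because $\log4>1$, and $\ell_m\sim\log\log n$.

{\em Lower bound.} Let $x_*$ maximize $x^2/(e^x-1)$. Fix $\varepsilon\in(0,1)$, and put
\[
m=\left\lfloor\frac{\log n}{\log\log n}\right\rfloor,\qquad
\gamma=\frac{(1-\varepsilon)x_*}{1-e^{-x_*}},\qquad
y(s)=\frac{2(1-e^{-s})}{1-e^{-1}}-1.
\]
Then $\ell_m\sim\log\log n$, and $y$ maps $[0,1]$ smoothly onto $[-1,1]$ with positive derivative. Define
\[
d(s)=e^{-x_*s}\int_{-1}^{y(s)}k_m(x)\,dx,\qquad
\varphi_\tau(s)=\gamma e^{-x_*s}+n^{-1/4}\sum_{j=0}^me^{-(x_*+j)s}+\tau n^{-1/2}d(s).
\]
We have $d(0)=0$, and $d(1)=2\ell_me^{-x_*}$ by (\ref{eq:harm}). The bound $0\le k_m(x)\le2/(1-x)$ shows that $\int_0^1d^2$ and $\sup_{[0,1/2]}|d'|$ are bounded uniformly in $m$.

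The function $e^{x_*s}d(s)$ is a polynomial of degree $m$ in $e^{-s}$, and this polynomial is bounded by $2\ell_m$ on $[e^{-1},1]$. By the Bernstein--Walsh growth bound for polynomials and Cauchy's estimates, its coefficients are at most $C^m=n^{o(1)}$ in absolute value. So for large $n$ and $|\tau|\le1$, $\varphi_\tau$ is a finite sum of decaying exponentials with positive coefficients. Also $\varphi_\tau\to\gamma e^{-x_*s}$ in $C^1[0,1]$ and $\int_0^\infty\varphi_\tau=O(1)$, uniformly in $\tau$.

Take the renewal community of Example 2 with $\psi_\tau'=n\varphi_\tau$. It belongs to $\mathcal C_n$ for large $n$, since $\psi_\tau(1)=(1-\varepsilon+o(1))n$. The records of the observed species form a Poisson process on the sequences $0<s_1<\cdots<s_j\le1$, $j\ge1$, with intensity
\[
\Lambda_\tau(s_1,\ldots,s_j)=n\varphi_\tau(s_1)\,\frac{\varphi_\tau(1-s_j)}{\varphi_\tau(0)}\prod_{i=1}^{j-1}\frac{|\varphi_\tau'(s_{i+1}-s_i)|}{\varphi_\tau(0)}.
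\]
As $\varphi_\tau(0)$ does not depend on $\tau$,
\[
\partial_\tau\log\Lambda_\tau=n^{-1/2}\left[\frac{d(s_1)}{\varphi_\tau(s_1)}+\frac{d(1-s_j)}{\varphi_\tau(1-s_j)}+\sum_{i=1}^{j-1}\frac{d'(s_{i+1}-s_i)}{\varphi_\tau'(s_{i+1}-s_i)}\right].
\]
We bound the terms of this score in $L^2(\Lambda_\tau)$, uniformly in $\tau$.

Both $s_1$ and $1-s_j$ have intensity $n\varphi_\tau$. So each of the first two terms has squared norm $\int_0^1d^2/\varphi_\tau=O(1)$.

The gaps of length at most $1/2$ contribute at most $Cjn^{-1/2}$ in absolute value. By Example 2, the count $j$ of a species is dominated by a Poisson variable with mean $|\varphi'_\tau(0)|/\varphi_\tau(0)=O(1)$. The expected total number of species is $O(n)$. So this contribution also has norm $O(1)$.

By (\ref{eq:gaps}), the term for the long gap has squared norm $\int_{1/2}^1(1-s)d'(s)^2/|\varphi'_\tau(s)|\,ds$. Here $d'=e^{-x_*s}k_m(y)y'-x_*d$, and the second summand contributes norm $O(1)$. After the substitution $y=y(s)$, the squared norm of the first summand is
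\[
(1+o(1))\int_{y(1/2)}^1(1-y)k_m(y)^2\left[\frac{e^{-x_*s}}{\gamma x_*}\cdot\frac{(1-s)y'(s)}{1-y}\right]dy.
\]
The bracket is bounded and tends to $e^{-x_*}/(\gamma x_*)$ as $y\to1$. The measure $(1-y)k_m(y)^2dy$ has total mass $2\ell_m\to\infty$, while its mass on $[-1,1-\delta]$ is bounded for each fixed $\delta>0$. Combining these bounds by the triangle inequality gives
\[
\mathcal I(\tau)=(1+o(1))\,\frac{2\ell_me^{-x_*}}{\gamma x_*}.
\]
The target $\psi'_\tau(1)$ has slope $\beta=2\sqrt n\,\ell_me^{-x_*}$. By (\ref{eq:vt}),
\[
R_n\ge(1-o(1))\,2n\ell_m\gamma x_*e^{-x_*}=(1-\varepsilon-o(1))\,2C_*\,n\log\log n.
\]
Letting $\varepsilon\to0$ completes the proof. \hfill$\Box$

\end{document}
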